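# Expressive completeness of positive fuzzy modal logic for fuzzy directed simulations over the Łukasiewicz structure

Claude

*Autonomous unpublished manuscript*

**Abstract.** We determine which formulas are preserved under fuzzy directed simulations over the Łukasiewicz structure with real truth constants. A second-order formula with crisp relation variables, whose only free variable denotes a state, is preserved iff it is equivalent to a positive formula of the basic fuzzy modal logic $\mathit{fK}_\otimes$. The equivalence is exact, and the theorem holds both over all models and over finite models. The modal depth needed is at most the number of occurrences of actions and propositions in the given formula. Thus, unlike in two-valued logic, second-order quantifiers add nothing to the preserved fragment. We obtain the corresponding theorems for fuzzy simulations and fuzzy bisimulations. We also show that the uniform limits of positive formulas are exactly the uniformly continuous preserved queries, which covers quantification over fuzzy relations.

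## 1. Introduction

A modal language can match a relation between models in two senses. A Hennessy–Milner theorem says that the language has enough formulas to recover the relation. An expressive completeness theorem says that it has all the formulas of some larger logic that respect the relation. Van Benthem [2] proved that modal logic is the bisimulation-invariant fragment of first-order logic, and Rosen [13] proved this over finite models. Kurtonina and de Rijke [6] introduced directed simulations and characterized positive modal logic in the same way. These results do not extend to second-order logic. By the Janin–Walukiewicz theorem [5], already the bisimulation-invariant fragment of monadic second-order logic is the whole modal $\mu$-calculus.

For fuzzy Kripke models over residuated lattices, preservation and Hennessy–Milner theorems are known for fuzzy bisimulations [8] and fuzzy simulations [10]. Nguyen [9] recently introduced fuzzy directed simulations and proved both theorems for them.

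Expressive completeness for real-valued logics has been studied by Wild, Schröder, Pattinson and König [15, 16] and by Wild and Schröder [14]. They show that invariant formulas of certain first-order logics with non-expansive connectives can be *approximated* by modal formulas. The paper [15] asks whether approximation can be replaced by equivalence, whether the result holds over finite models, and whether the Łukasiewicz connectives can be covered. Its diamond combines degrees by the minimum. Gebhart, Schröder and Wild [4] proved uniform interpolation for that logic. The modalities of [8, 9] use the t-norm and its residuum instead, so degrees accumulate along paths.

### 1.1. Motivation

The results of [9] leave open whether positive formulas express everything that fuzzy directed simulations preserve. The choice of connectives is delicate. The proof of the Hennessy–Milner theorem in [9] uses multiplication by constants, while the product of two arbitrary positive formulas need not be preserved. It is therefore conceivable that strong conjunction, implication and quantifiers can be combined into preserved formulas with no positive equivalent.

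### 1.2. Our contributions

We prove that this cannot happen over the Łukasiewicz structure, even with quantifiers over crisp relations of any arity (Theorem 3.1). The result holds over all models and over finite models, and its bound on modal depth does not depend on the quantifiers. Fuzzy simulations and bisimulations admit the same treatment (Theorem 3.2). This answers the analogues, for residuated modalities, of the three questions from [15]. With quantifiers over fuzzy relations, equivalence fails but uniform approximation holds (Theorem 3.3).

### 1.3. The structure of this work

Section 2 fixes the terminology. Section 3 states the theorems and discusses their limits. Section 4 presents the four lemmas behind them, and Section 5 concludes. All proofs are in Appendix A.

## 2. Preliminaries

Except in the last remark of Section 3, truth values lie in $[0,1]$, with
$$a\otimes b=\max(0,a+b-1),\qquad (a\Rightarrow b)=\min(1,1-a+b).$$
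We fix finite non-empty sets $\Sigma_A$ of actions and $\Sigma_P$ of propositions. Sections 2.1 and 2.2 follow [9].

### 2.1. Fuzzy modal logics

A *model* $\mathcal M$ has a non-empty domain $\Delta^{\mathcal M}$ and *degrees* $p^{\mathcal M}(x),\varrho^{\mathcal M}(x,y)\in[0,1]$, for $p\in\Sigma_P$, $\varrho\in\Sigma_A$ and $x,y\in\Delta^{\mathcal M}$. The *cost* of a transition is $1$ minus its degree.

The *positive formulas* of $\mathit{fK}_\otimes$ are given by
$$\varphi::=a\mid p\mid a\otimes\varphi\mid a\to\varphi\mid\varphi\wedge\varphi\mid\varphi\vee\varphi\mid\langle\varrho\rangle\varphi\mid[\varrho]\varphi\qquad(a\in[0,1]).$$
Here $\wedge,\vee,\to$ denote $\min,\max,\Rightarrow$, and
$$(\langle\varrho\rangle\varphi)^{\mathcal M}(x)=\sup_y\big(\varrho^{\mathcal M}(x,y)\otimes\varphi^{\mathcal M}(y)\big),\qquad([\varrho]\varphi)^{\mathcal M}(x)=\inf_y\big(\varrho^{\mathcal M}(x,y)\Rightarrow\varphi^{\mathcal M}(y)\big).$$
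We write $\neg\varphi$ for $\varphi\to0$. *Existential positive* formulas omit $[\varrho]$. *Signed* formulas extend positive ones with the atoms $\neg p$. Up to equivalence, they are closed under negation.

The *depth* of a formula is the nesting depth of its modalities. Its *rank* is defined in the same way, except that $p$ and $\neg p$ have rank $1$. Constants have rank $0$.

### 2.2. Fuzzy directed simulations

A function $Z:\Delta^{\mathcal M}\times\Delta^{\mathcal M'}\to[0,1]$ is a *fuzzy directed simulation* if, for all values of the free symbols,
$$Z(x,x')\le\big(p^{\mathcal M}(x)\Rightarrow p^{\mathcal M'}(x')\big),\tag{1}$$
$$\exists y'\quad Z(x,x')\otimes\varrho^{\mathcal M}(x,y)\le\varrho^{\mathcal M'}(x',y')\otimes Z(y,y'),\tag{2}$$
$$\exists y\quad Z(x,x')\otimes\varrho^{\mathcal M'}(x',y')\le\varrho^{\mathcal M}(x,y)\otimes Z(y,y').\tag{3}$$
A *fuzzy simulation* need only satisfy (1) and (2). A *fuzzy bisimulation* is a fuzzy directed simulation whose converse is also one.

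We usually specify $Z$ through $d=1-Z$, with $d=1$ on pairs not mentioned. Conditions (2) and (3) then say that a transition of cost $w$ with $d(x,x')+w<1$ has an answer, in the other model, of some cost $w'$ with
$$w'+d(y,y')\le d(x,x')+w.\tag{4}$$

**Theorem 2.1** (Nguyen [9, Theorem 3.7], for finite models). *The greatest fuzzy directed simulation between finite models $\mathcal M$ and $\mathcal M'$ is $Z(x,x')=\inf_\varphi(\varphi^{\mathcal M}(x)\Rightarrow\varphi^{\mathcal M'}(x'))$, where $\varphi$ ranges over positive formulas.*

### 2.3. Queries and second-order formulas

Throughout, $\mathcal K$ is either the class of all models or the class of finite models. A *query* on $\mathcal K$ assigns a number $\Phi(\mathcal M,x)\in[0,1]$ to each $\mathcal M\in\mathcal K$ and $x\in\Delta^{\mathcal M}$. It is *preserved* under relations of a given kind if
$$\Phi(\mathcal M,x)-\Phi(\mathcal M',x')\le1-Z(x,x')$$
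for every relation $Z$ of that kind between models in $\mathcal K$. It is *invariant* if it is preserved under fuzzy bisimulations. Preservation under fuzzy simulations or fuzzy directed simulations implies invariance.

Let $\omega_\Phi(\delta)$ be the supremum of $|\Phi(\mathcal M,x)-\Phi(\mathcal N,x)|$ over all $x$ and all $\mathcal M,\mathcal N\in\mathcal K$ with a common domain whose corresponding degrees differ by at most $\delta$. The query is *uniformly continuous* if $\omega_\Phi(\delta)\to0$ as $\delta\to0$. It is *$k$-Lipschitz* if $\omega_\Phi(\delta)\le k\delta$ for all $\delta$.

A *continuous selection* of finitely many functions is a continuous function that agrees at each point with one of them. After McNaughton [7], call $\Phi$ a *$k$-McNaughton query* if it is $k$-Lipschitz and there is a finite set $C\subset\mathbb R$ with the following property. For each finite domain and each state $x$, the value $\Phi(\mathcal M,x)$, as a function of the degrees $\xi_i$ of $\mathcal M$, is a continuous selection of functions
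$$c+\sum_i n_i\xi_i,\qquad c\in C,\quad n_i\in\mathbb Z,\quad\sum_i|n_i|\le k.$$

*Second-order formulas* are built from the atoms $a\in[0,1]$, $p(x)$, $\varrho(x,y)$, $x=y$ and $X(x_1,\dots,x_m)$. They use $\wedge,\vee,\otimes,\to$ without restriction, and quantifiers over individual and relation variables, read as suprema and infima. Equality and the relation variables are crisp. In *fuzzy second-order formulas*, relation variables may also range over fuzzy relations. *First-order formulas* have no relation variables. A formula whose only free variable is $x$ defines a query.

The *slope* of $p(x)$ and $\varrho(x,y)$ is $1$, and that of the other atoms is $0$. The connectives $\otimes,\to$ add slopes, $\wedge,\vee$ take their maximum, and quantifiers leave the slope unchanged. So the slope is at most the number of occurrences of actions and propositions.

**Proposition 2.2.**

1. *On all models, positive, existential positive and signed formulas are preserved under fuzzy directed simulations, fuzzy simulations and fuzzy bisimulations, respectively.*
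2. *A signed formula of rank $k$ is equivalent to a first-order formula of slope $k$.*
3. *A fuzzy second-order formula of slope $k$ defines a $k$-Lipschitz query. A second-order formula of slope $k$ defines a $k$-McNaughton query.*

## 3. Expressive completeness of positive formulas

Here is the main result.

**Theorem 3.1.** *Over the Łukasiewicz structure, let $\mathcal K$ be the class of all models or of all finite models. For a query $\Phi$ on $\mathcal K$ and $k\in\mathbb N$, the following are equivalent:*

- *(a) $\Phi$ is defined by a positive formula of rank at most $k$;*
- *(b) $\Phi$ is preserved under fuzzy directed simulations and is defined by a first-order formula of slope at most $k$;*
- *(c) $\Phi$ is preserved under fuzzy directed simulations and is defined by a second-order formula, with crisp relation variables, of slope at most $k$;*
- *(d) $\Phi$ is preserved under fuzzy directed simulations and is a $k$-McNaughton query.*

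Condition (d) mentions no logic, so it is a purely semantic description of the positive formulas of each rank.

**Theorem 3.2.** *Theorem 3.1 remains true for existential positive formulas and fuzzy simulations, and for signed formulas and fuzzy bisimulations.*

Without piecewise linearity, we obtain approximation.

**Theorem 3.3.** *Over the Łukasiewicz structure, a query $\Phi$ on $\mathcal K$ is a uniform limit of positive formulas iff it is uniformly continuous and preserved under fuzzy directed simulations. In that case, for all $n\ge1$ and $\varepsilon>0$, some positive formula of depth at most $n$ is within $\omega_\Phi(1/n)+\varepsilon$ of $\Phi$. For a preserved fuzzy second-order formula of slope $k$, this error is at most $k/n+\varepsilon$.*

Theorem 3.1 also tells us when programs can be eliminated from a preserved formula of the dynamic logic $\mathit{fPDL}_\otimes$ of [9]. That logic allows arbitrary implications, and programs built by union, sup-$\otimes$ composition, iteration and tests.

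**Corollary 3.4.** *Over finite models and the Łukasiewicz structure, a formula of $\mathit{fPDL}_\otimes$ with rational constants is equivalent to a positive formula of $\mathit{fK}_\otimes$ of rank at most $k$ iff it is $k$-Lipschitz and preserved under fuzzy directed simulations.*

**Example 3.5.** On crisp models, both $\langle\varrho^*\rangle p$ and
$$\forall X\,\big(\neg X(x)\vee\exists y\,(X(y)\wedge p(y))\vee\exists y\,\exists z\,(X(y)\wedge\neg X(z)\wedge\varrho(y,z))\big)$$
say that $p$ is reachable. By Theorem 3.3, no query that expresses this on crisp models is both uniformly continuous and preserved under fuzzy directed simulations. Over finite models, the first formula is preserved [9], so it is not uniformly continuous. The second has slope $1$, so it is not preserved. □

The following remarks show the limits of these results.

- Theorem 3.1 needs crisp relation variables. With a fuzzy variable $X$, the formula $\exists X\,(X(x)\wedge(p(x)\otimes\neg X(x)))$ defines $p/2$. This query is preserved, but it is not $k$-McNaughton for any $k$.
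- For $k$-Lipschitz queries, the order $k/n$ in Theorem 3.3 is optimal. For $k\le n+1$, the query $\frac{k}{n+1}\langle\varrho\rangle^{n+1}1$ is preserved and $k$-Lipschitz. Formulas of depth $n$ do not distinguish crisp chains with $n$ and $n+1$ edges on which all propositions vanish. Their error is therefore at least $k/(2n+2)$.
- Theorem 3.1 fails over the Gödel and product structures. There $\neg\neg p$ is preserved, since $(a\Rightarrow0)=0$ for $a>0$. On a single state without transitions, every positive formula is right-continuous in the degree of $p$, whereas $\neg\neg p$ is not.

## 4. Constructing positive formulas

We first reduce the problem to finite trees. We then find the linear pieces of a query, assemble them into a signed formula, and finally remove the negations.

A *tree* is a finite rooted tree in which each edge has an action and a cost in $[0,1]$, and each node $v$ has values $p(v)\in[0,1]$. It is viewed as a model with all other transition degrees equal to $0$, and is evaluated at its root. Its *shape* is the underlying action-labelled tree. The costs and the values $p(v)$ are its *variables*, so the trees of one shape form a cube.

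A tree consists of a root valuation and finitely many *branches* $(\varrho,w,y)$, where $w$ is a cost and $y$ is a tree. We write $\tau+S$ for $\tau$ with the branches in $S$ added at the root. With $(\varrho,w,y)$ ranging over the $\varrho$-branches of $\tau$,
$$\langle\varrho\rangle\varphi(\tau)=\max\big(\{0\}\cup\{\varphi(y)-w\}\big),\qquad[\varrho]\varphi(\tau)=\min\big(\{1\}\cup\{\varphi(y)+w\}\big).\tag{5}$$

**Lemma 4.1.** *For $n,m\ge1$ there is a finite set $T_{n,m}$ of trees of height at most $n$ such that, for every $\mathcal M\in\mathcal K$ and state $x$, some $\tau\in T_{n,m}$ satisfies:*

1. *$|\Phi(\mathcal M,x)-\Phi(\tau)|\le\omega_\Phi(1/n)+\omega_\Phi(1/m)$ for every invariant query $\Phi$ on $\mathcal K$;*
2. *$|\varphi^{\mathcal M}(x)-\varphi(\tau)|\le(n+1)/m$ for every signed formula $\varphi$ of depth at most $n$.*

*In particular, uniformly continuous invariant queries that agree on trees agree on $\mathcal K$.*

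This lemma replaces the first-order locality arguments of [11, 15]. It assumes no definability, which is why second-order quantifiers cause no difficulty.

Let $w_1,\dots,w_j$ be the costs on the path from the root to a node $v$, where $j\ge0$. A *path form* at $v$ is a function
$$c+\epsilon_1w_1+\dots+\epsilon_jw_j+\epsilon\,p(v),\qquad\epsilon_i\in\{-1,1\},\quad\epsilon\in\{-1,0,1\}.$$
It is *existential* if all $\epsilon_i=-1$ and $\epsilon\ge0$. *Padding* a tree means adding, at any node, either a branch of cost $1$ or a copy of one of that node's branches with equal or larger cost.

A function from trees of height at most $k$ to $[0,1]$ is *$k$-regular* if it is unchanged by padding and there is a finite $C\subset\mathbb R$ such that, on every cube, it is a continuous selection of path forms with at most $k$ variables and constant in $C$.

**Lemma 4.2.** *An invariant $k$-McNaughton query is unchanged when the nodes of depth greater than $k$ are deleted from a tree. Its restriction to trees of height at most $k$ is $k$-regular. If it is preserved under fuzzy simulations, existential path forms suffice.*

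**Lemma 4.3.** *Every $k$-regular function is defined by a signed formula of rank at most $k$. If existential path forms suffice, the formula can be chosen existential positive.*

The last step in the proof of Lemma 4.3 adapts the max–min representation of piecewise linear functions on convex domains, as in Ovchinnikov [12]. Line segments are replaced by paths of trees modelled on tropical segments [3].

For the final lemma it is convenient to allow real values. The *basic functions* of rank at most $k$ are the real constants $c$ and, if $k\ge1$, the functions $c\pm p$ and $c\pm\langle\varrho\rangle\varphi$, with $\varphi$ signed of rank less than $k$. Let $\mathcal F_k$ be their closure under $\min$ and $\max$. Let $\mathcal P_k\subseteq\mathcal F_k$ be generated in the same way by the constants and, if $k\ge1$, by $c+p$, $c+\langle\varrho\rangle\varphi$ and $c+[\varrho]\varphi$, with $\varphi$ positive of rank less than $k$.

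Both classes are closed under adding constants, and $\mathcal F_k=-\mathcal F_k$. Truncation to $[0,1]$ commutes with $\min$ and $\max$, and turns $c+\varphi$ into a constant, $a\otimes\varphi$ or $a\to\varphi$. Hence the $[0,1]$-valued members of $\mathcal F_k$ and $\mathcal P_k$ are exactly the signed and the positive formulas of rank at most $k$, respectively.

Write $y\le z$ if the trees $y$ and $z$ have the same shape and costs, and each proposition value in $y$ is at most the corresponding value in $z$. The next lemma is a form of Lyndon interpolation [1] with a side function $\alpha'$, which is needed for the induction.

**Lemma 4.4.** *Let $\alpha,\alpha',\beta\in\mathcal F_k$ satisfy $\alpha(y)\le\max(\alpha'(y),\beta(z))$ whenever $y\le z$. Then some $\psi\in\mathcal P_k$ satisfies $\alpha\le\max(\alpha',\psi)$ and $\psi\le\beta$ on all trees.*

## 5. Conclusions

Over the Łukasiewicz structure, the positive formulas of $\mathit{fK}_\otimes$ are exactly the fragment preserved under fuzzy directed simulations, both of first-order logic and of second-order logic with crisp relation variables. Uniform continuity makes an invariant query approximately local, and bounded integer coefficients make it exactly definable.

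The positive formula may contain constants that do not occur in the original one, and we have not estimated its size. Finding expressively complete languages for the Gödel and product structures is a natural next problem.

## Appendix A. Proofs

We use two elementary facts about continuous selections.

**(S1)** A continuous selection of affine functions on a cube is a continuous selection of the *essential* ones, that is, those that agree with it on a non-empty open set. Indeed, call an interior point *generic* if distinct functions of the family take distinct values there. Near such a point the selection equals one function of the family, and generic points are dense.

**(S2)** Let $g$ be a continuous selection of continuous monotone functions on a compact interval. If $g$ is non-negative at the left end and negative at the right end, then so is one of these functions. Indeed, let $r$ be the last zero of $g$. Some function of the family agrees with $g$ along a sequence decreasing to $r$. It vanishes at $r$ and is negative at a later point, so it is non-increasing and has the required signs.

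### Proof of Proposition 2.2

Assertion 1 is proved by induction, as in [9], where witnessed models are assumed. The propositional cases are immediate. The modal cases need no witnesses, as follows. Given $y$, choose $y'$ by (2). Then
$$Z(x,x')\otimes\varrho(x,y)\otimes\varphi(y)\le\varrho(x',y')\otimes Z(y,y')\otimes\varphi(y)\le\langle\varrho\rangle\varphi(x'),$$
and we take the supremum over $y$. Given $y'$, choose $y$ by (3). Then
$$Z(x,x')\otimes\varrho(x',y')\otimes[\varrho]\varphi(x)\le Z(y,y')\otimes\varphi(y)\le\varphi(y'),$$
and we residuate and take the infimum over $y'$.

Assertion 2 is given by the standard translation.

Assertion 3 is proved by induction, for all assignments to the free variables at once. The connectives $\otimes$ and $\to$ add Lipschitz bounds, while suprema and infima preserve a common bound. On a finite domain, individual and crisp quantifiers are finite maxima and minima, so they introduce no new affine functions. If two formulas have sets of constants $C$ and $C'$, use $\{0\}\cup(C+C'-1)$ for $\otimes$, $\{1\}\cup(1-C+C')$ for $\to$, and $C\cup C'$ for $\wedge,\vee$. These sets do not depend on the domain. □

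### Proof of Lemma 4.1

Write $\Delta=\Delta^{\mathcal M}$. In this proof, costs above $1$ are replaced by $1$, unmentioned transitions have degree $0$, and every copy of a state inherits its proposition values. We treat each action separately and write $w$ for its cost from $y$ to $z$ in $\mathcal M$.

Let $\mathcal M_n$ have the states $(y,i)$, for $0\le i\le n$, with cost $w$ from $(y,i)$ to $(z,i+1)$ when $i<n$. Define two further models $\mathcal N_0,\mathcal N_1$ on the common domain
$$\{(y,i,a)\mid y\in\Delta,\ a,i\in\mathbb N,\ a\le i\le n\}\ \sqcup\ \Delta$$
as follows.

- For $i<n$ and $e\in\{0,1\}$, the cost from $(y,i,a)$ to $(z,i+1,a+e)$ is $w+e/n$ in $\mathcal N_0$, and $w+(1-e)/n$ in $\mathcal N_1$.
- In both models, the cost from $(y,n,a)$ to $z\in\Delta$ is $w+a/n$.
- On $\Delta$, both models coincide with $\mathcal M$.

All these models belong to $\mathcal K$.

Setting $d((y,i,a),y)=a/n$ and $d(y,y)=0$ gives a fuzzy bisimulation between $\mathcal N_0$ and $\mathcal M$. A transition of $\mathcal N_0$ is answered by its projection. A transition of $\mathcal M$ is answered by the corresponding one with $e=0$, or by the corresponding one into $\Delta$. In each case (4) holds.

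Setting $d((y,i,a),(y,i))=(i-a)/n$ gives a fuzzy bisimulation between $\mathcal N_1$ and $\mathcal M_n$. For $i<n$, use projection in one direction and $e=1$ in the other. Transitions leaving $(y,n,a)$ need no answer, since $(n-a)/n+w+a/n\ge1$.

Thus an invariant $\Phi$ takes the value $\Phi(\mathcal M,x)$ at $(x,0,0)$ in $\mathcal N_0$, and the value $\Phi(\mathcal M_n,(x,0))$ at the same state in $\mathcal N_1$. The degrees of $\mathcal N_0$ and $\mathcal N_1$ differ by at most $1/n$. Therefore
$$|\Phi(\mathcal M,x)-\Phi(\mathcal M_n,(x,0))|\le\omega_\Phi(1/n).$$

Now round all degrees of $\mathcal M_n$ down to multiples of $1/m$. By downward induction on $i$, assign to each state $(y,i)$ a tree $\tau(y,i)$. It has the rounded valuation at its root, and the branches $(\varrho,w',\tau(z,i+1))$ given by the rounded transitions of cost $w'<1$, without repetitions. These trees belong to a finite set $T_{n,m}$ that is independent of $\mathcal M$.

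Put $\tau=\tau(x,0)$. Relating $(y,i)$, with degree $1$, to the nodes of $\tau$ at depth $i$ whose subtree is $\tau(y,i)$ gives a fuzzy bisimulation between the rounded model and $\tau$. This proves assertion 1.

A signed formula of depth at most $n$ has the same value at $(\mathcal M,x)$ and $(\mathcal M_n,(x,0))$. It is also invariant and $(n+1)$-Lipschitz. This proves assertion 2. For the last claim, let $n,m\to\infty$ in assertion 1. □

### Proof of Lemma 4.2

Let $\Phi$ be the query. Rewriting transition degrees as costs changes each constant by an integer of absolute value at most $k$. So, on each cube, $\Phi$ is a continuous selection of affine functions with integer coefficients, at most $k$ variables, and constants from one finite set. We show that every essential function $\ell$ is a path form.

A variable is *below* an edge if it belongs to the subtree that the edge enters. Two variables are *nested* if one is the cost of an edge and the other is below that edge.

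Suppose two trees of one shape differ in a single variable, or in two non-nested variables, by at most $\delta\le1$ each. Put $d(v,v)=\delta$ if the subtree at $v$ contains a changed variable, and $d(v,v)=0$ otherwise. This is a fuzzy bisimulation, because nothing is changed below a changed edge. So the two values of $\Phi$ differ by at most $\delta$. Since the coefficients of $\ell$ are integers, they lie in $\{-1,0,1\}$, and the variables occurring in $\ell$ are pairwise nested.

It remains to show that, if $\xi$ occurs in $\ell$ and is below an edge, then the cost $w$ of that edge occurs too. Suppose it does not. Fix the other variables so that $\Phi=c+\epsilon\xi$, with $\epsilon=\pm1$, for $(w,\xi)$ in an open rectangle $U$. Replace the branch starting with that edge by two copies, with parameters $(w_1,\xi_1)$ and $(w_2,\xi_2)$ in $U$. Let $F$ be the resulting value of $\Phi$.

If $w_2\ge w_1+|\xi_1-\xi_2|$, deleting the second copy does not change $\Phi$. To see this, put $d=0$ on identical nodes, and relate the second copy to the first by the bisimulation above. Together with the symmetric statement, this gives
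$$F=c+\epsilon\xi_1\ \text{ if }w_2-w_1\ge|\xi_1-\xi_2|,\qquad F=c+\epsilon\xi_2\ \text{ if }w_1-w_2\ge|\xi_1-\xi_2|.\tag{6}$$

Variables from different copies are not nested. By (S1) for the enlarged shape, $F$ is therefore a continuous selection of affine functions $g(w_i,\xi_i)$, each involving one index $i$. Choose $(w,\xi)\in U$ such that $g(w,\xi)\ne c+\epsilon\xi$ for each such $g$ that is not identically $c+\epsilon\xi$. Near $(w,\xi,w,\xi)$, continuity gives $F\in\{c+\epsilon\xi_1,c+\epsilon\xi_2\}$.

Fix distinct $\xi_1,\xi_2$ close to $\xi$, put $w_1=w$, and move $w_2$ from $w-|\xi_1-\xi_2|$ to $w+|\xi_1-\xi_2|$. By (6), the continuous function $F$ takes exactly two values on this interval. This is impossible, so $\ell$ is a path form.

Padding preserves $\Phi$ by invariance. No path form with at most $k$ variables involves the cost of an edge entering depth $k+1$. As these costs are raised to $1$, the function $\Phi$ is continuous and takes finitely many values, so it is constant. Those branches can then be deleted.

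Finally, preservation under fuzzy simulations, applied to the identity relation, makes $\Phi$ non-increasing in costs and non-decreasing in proposition values. Its essential forms are then existential. □

### Proof of Lemma 4.3

Let $\Phi$ be $k$-regular. We use induction on $k$. For $k=0$, it is a continuous function with finitely many values on a single cube, hence a constant.

Let $k\ge1$. Below, all trees have height at most $k$, and a *form* is a path form with at most $k$ variables and constant in $C$.

**Step 1: types.** Given a tree $\tau$ and a threshold $t\in\mathbb R$, label each node by the action of its incoming edge, if any, and the set of forms at that node whose value is at least $t$. Forms are named by their constants, signs and propositions, so labels can be compared across trees. The *type* of a node consists of its label and the set of types of its children.

The type of $(\tau,t)$ is that of the root. The *$t$-type* of a branch is the type of the child it leads to, which depends only on the branch and on $t$. There are finitely many types.

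Suppose $\tau,\tau'$ have the same shape, and $\ell(\tau)\ge t$ implies $\ell(\tau')\ge t'$ for every form $\ell$. Applying (S2) along the segment from $(\tau,t)$ to $(\tau',t')$ gives
$$\Phi(\tau)\ge t\ \Longrightarrow\ \Phi(\tau')\ge t'.\tag{7}$$

Two pairs of the same type can be given the same shape and labels by duplicating branches: recursively, match every child on one side with every child of the same type on the other. This has two consequences. By (7), the truth of $\Phi(\tau)\ge t$ depends only on the type of $(\tau,t)$. By taking convex combinations, the thresholds at which a given type occurs form an interval.

Call $0$, $1$ and the endpoints of these intervals *critical*. There are finitely many critical values. Let $I=(t_0,t_1)\subseteq(0,1)$ lie between consecutive ones. The same types of trees, and hence of branches, occur at every threshold in $I$.

**Step 2: functions of lower rank.** Fix such an $I$, a type $X$ of trees occurring in $I$, and an action $\varrho$. Call a branch $b$ *redundant at* $s\in I$ if
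$$\Phi(\sigma+S+b)\ge s\iff\Phi(\sigma+S)\ge s$$
for every $\sigma$ such that $(\sigma,s)$ has type $X$, and every finite set $S$ of branches.

By Step 1, redundancy is determined by the $s$-type of $b$, in the same way for all $s\in I$. Branches of cost $1$ are redundant, and so are the branches of any such $\sigma$.

If $b$ is redundant and $b'$ is obtained by increasing its cost, then $b'$ is redundant. Indeed, adding $b$ to $\sigma+S+b'$ does not affect whether $\Phi\ge s$. We can then remove $b'$ as padding, and finally remove $b$.

For a tree $y$ of height less than $k$, define
$$f(y,s)=\inf\{w\in[0,1]\mid(\varrho,w,y)\text{ is redundant at }s\}.$$
Costs above $f(y,s)$ give redundant branches, and costs below it do not. Padding $y$ does not change $f(y,s)$.

Call $w$ *exceptional* for $(y,s)$ if $w=\pm(\lambda(y)-s)$ for some form $\lambda$ of $y$ with fewer than $k$ variables. There are finitely many exceptional costs. At any other cost, the type of the branch is locally constant in $(w,y,s)$, for a fixed shape of $y$.

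It follows that $f(y,s)$ is $0$, $1$ or exceptional. It also follows that $f$ is jointly continuous: a non-exceptional cost just above or just below $f(y,s)$ keeps its redundancy status when $(y,s)$ changes slightly.

For fixed $y$, the function $f(y,\cdot)$ is thus a continuous selection of affine functions with slopes $0,\pm1$, so it is $1$-Lipschitz. Hence $f_0(y)=\lim_{s\downarrow t_0}f(y,s)$ exists, and
$$|f_0(y)-f(y,s)|\le s-t_0\qquad(s\in I).\tag{8}$$
The convergence is uniform, so $f_0$ is a continuous selection of $0$, $1$ and the path forms $\pm(\lambda-t_0)$. Therefore $f_0$ is $(k-1)$-regular. By induction, it is defined by a signed formula of rank less than $k$.

As $I$, $X$ and $\varrho$ vary, we obtain finitely many basic functions $t_0+\langle\varrho\rangle f_0$.

**Step 3: a finite set $H$ of basic functions satisfies $\Phi(\tau)\in\{h(\tau)\mid h\in H\}$ for all $\tau$.** Put into $H$ the forms at the root, the critical values, and the functions from Step 2. Also add $1-h$ for every $h$ obtained in the same way from the $k$-regular function $1-\Phi$.

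By continuity, it suffices to treat a generic point $\tau$ of a cube. Near $\tau$, the function $\Phi$ equals a single form $\ell$. If $\ell$ is a form at the root, we are done. Otherwise $\ell=\lambda(y)\pm w$ for a branch $b=(\varrho,w,y)$ of $\tau$. Passing to $1-\Phi$ if necessary, assume the sign is minus. We may also assume that $t=\Phi(\tau)$ is not critical, so $t$ lies in an interval $I=(t_0,t_1)$ as above.

Let $\tau^\eta$ arise from $\tau$ by increasing the cost of $b$ by a small $\eta>0$. Then
$$\Phi(\tau^\eta)=t-\eta,\qquad\Phi(\tau^\eta+b)=t,$$
where the second equality holds by padding. Choose a type $X$ that is the type of $(\tau^\eta,t)$ for arbitrarily small $\eta$. Take $f$ and $f_0$ for $I,X,\varrho$.

The branches of these trees $\tau^\eta$ are redundant at $t$. Letting $\eta\to0$, we get $f(y',t)\le w'$ for every branch $(\varrho,w',y')$ of $\tau$. By (8),
$$f_0(y')-w'\le t-t_0.\tag{9}$$

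For the reverse bound, let $t_0<s\le t$ with $w+t-s\le1$, and put $b_s=(\varrho,w+t-s,y)$. Choose $\sigma$ such that $(\sigma,s)$ has type $X$. Then $\Phi(\sigma)<s$.

In passing from $(b,t)$ to $(b_s,s)$, the difference between a form and the threshold is unchanged if the form contains $-w$. It increases by $2(t-s)$ if the form contains $+w$. Duplicate branches so that $(\tau^\eta,t)$ and $(\sigma,s)$ have the same shape and labels. Since $\Phi(\tau^\eta+b)\ge t$, implication (7) gives $\Phi(\sigma+b_s)\ge s$.

So $b_s$ is not redundant at $s$. In particular, its cost is never $1$. Since $w<1$, the argument therefore applies to all $s\in(t_0,t]$. It gives $f(y,s)\ge w+t-s$, and hence $f_0(y)-w\ge t-t_0$. With (5) and (9), we conclude that
$$\Phi(\tau)=t_0+\langle\varrho\rangle f_0(\tau).$$

**Step 4: a max–min representation.** We claim that (7) holds for trees $\tau,\tau'$ of arbitrary shapes whenever $h(\tau)\ge t$ implies $h(\tau')\ge t'$ for all $h\in H$.

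Put $\delta=|t-t'|$, and write $r^+=\max(r,0)$. For $r\in[-1,\delta+1]$, let $t_r$ equal $t$ for $r\le0$, equal $t'$ for $r\ge\delta$, and be affine in between. For $a,a'\in[0,1]$, let
$$G_{a,a'}(r)=\max\big(0,\ a-r^+,\ a'-(\delta-r)^+\big).$$

Let $\tau_r$ have the branches of $\tau$, with costs increased by $r^+$, and the branches of $\tau'$, with costs increased by $(\delta-r)^+$. Costs are capped at $1$. Give $p$ the value $G_{p(\tau),p(\tau')}(r)$ at the root. This is a continuous path in one cube, from a padding of $\tau$ to a padding of $\tau'$. By (5), each $h\in H$ has the form $h(\tau_r)=c\pm G(r)$, with $G=G_{a,a'}$ for some $a,a'$.

Both functions $\pm G(r)-t_r$ are monotone:

- If $|a-a'|\le\delta$, then $G$ is constant on $[-1,0]$ and on $[\delta,\delta+1]$. In between, $G$ is $1$-Lipschitz and $t_r$ moves at unit speed.
- If $a-a'>\delta$, then $G$ is non-increasing. It has slope $-1$ on $[0,\delta]$, the only place where $t_r$ moves.
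- The case $a'-a>\delta$ is symmetric.

The claim now follows from Step 3 and (S2), applied to $\Phi(\tau_r)-t_r$.

Let $H_\tau=\{h\in H\mid h(\tau)\ge\Phi(\tau)\}$. By Step 3, $\min H_\tau$ equals $\Phi$ at $\tau$. The claim, with $t=\Phi(\tau)$ and $t'=\min_{h\in H_\tau}h(\tau')$, shows that $\min H_\tau\le\Phi$ everywhere. Thus
$$\Phi=\max_\tau\ \min H_\tau .$$
Only finitely many sets $H_\tau$ occur, so $\Phi\in\mathcal F_k$. Hence $\Phi$ is defined by a signed formula of rank at most $k$.

If existential forms suffice, use only those forms throughout. Exceptional costs then have the form $\lambda(y)-s$, so existential forms suffice for $f_0$. The passage to $1-\Phi$ is never needed. By induction, $H$ consists of functions $c$, $c+p$ and $c+\langle\varrho\rangle\varphi$, with $\varphi$ existential positive. Truncating them gives an existential positive formula for $\Phi$. □

### Proof of Lemma 4.4

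In this proof costs may be any non-negative reals, with costs above $1$ meaning degree $0$. This affects neither the hypothesis nor (5).

Call sets $A,B$ of pairs (tree, real number) *compatible* if $(y,s)\in A$ and $(z,s)\in B$ for some $y\le z$ and some $s$. Say that $\psi$ *separates* $A$ from $B$ if $\psi(y)\ge s$ on $A$ and $\psi(z)\le s$ on $B$. The lemma says that incompatible sets of the form
$$A=\{(y,s)\mid\alpha'(y)<s<\alpha(y)\},\qquad B=\{(z,s)\mid\beta(z)<s\}$$
are separated by a member of $\mathcal P_k$.

This implies the *dual statement*, for sets $\{s<\alpha(y)\}$ and $\{\beta(z)<s<\beta'(z)\}$. Indeed, let $\bar y$ arise by replacing every proposition value $a$ with $1-a$. The map $(y,s)\mapsto(\bar y,-s)$ reverses the order on trees and exchanges the two statements. The map sending $h$ to $y\mapsto-h(\bar y)$ preserves $\mathcal F_k$ and $\mathcal P_k$, by De Morgan duality.

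We proceed by induction on $k$.

**Normal form.** If $\psi_{ij}$ separates $A_i$ from $B_j$, for finitely many $i,j$, then $\max_i\min_j\psi_{ij}$ separates the unions. We may therefore assume that $A$ is a conjunction of conditions $h<s$ and $h>s$, and $B$ a conjunction of conditions $h<s$, with each $h$ basic.

Since $\alpha,\alpha',\beta$ are bounded, for large $K$ we may add the conditions $-K<s<K$ to $A$ and $-K<s$ to $B$. If $k\ge1$, we also add them in the equivalent forms $-K+\langle\varrho\rangle0<s$ and $s<K-\langle\varrho\rangle0$, for each action $\varrho$.

Expand the diamonds by (5), and split disjunctions again. We are left with three kinds of conditions.

*Root conditions* are strict inequalities between $s$ and a function $c$ or $c\pm p$. In $B$, they all bound $s$ from below.

*Universal conditions* can be merged, by maxima and minima, into one for each action $\varrho$ and each side. They require of all branches $(\varrho,w,u)$ of $y$ and $(\varrho,w,v)$ of $z$, respectively, that
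$$\text{in }A:\quad g(u)<s+w\ \text{ and }\ g'(u)>s-w,\qquad\qquad\text{in }B:\quad\hat g(v)<s+w.\tag{10}$$
Here $g,g',\hat g\in\mathcal F_{k-1}$ take values in intervals $[\gamma,\gamma+1]$, $[\gamma'-1,\gamma']$ and $[\hat\gamma,\hat\gamma+1]$, respectively. The root conditions of $A$ include $\gamma<s<\gamma'$, and those of $B$ include $\hat\gamma<s$.

*Existential conditions* have one of three forms, with $e\in\mathcal F_{k-1}$:

- (E1) in $A$: some branch $(\varrho,w,u)$ has $e(u)>s+w$;
- (E2) in $A$: some branch $(\varrho,w,u)$ has $e(u)<s-w$;
- (E3) in $B$: some branch $(\varrho,w,v)$ has $e(v)<s-w$.

For $k=0$ there are only root conditions, and the argument below uses no induction hypothesis.

Call $t$ *upper* if a member of $\mathcal P_k$ separates $A\cap\{s>t\}$ from $B$, and *lower* if one separates $A\cap\{s<t\}$ from $B$. If $t$ is both, the maximum of the two functions separates $A$ from $B$. Pairs with $s=t$ are covered because $A$ is open in $s$.

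We shall cover $\mathbb R$ by finitely many closed sets, each consisting entirely of upper numbers or entirely of lower numbers, with both kinds present. Since $\mathbb R$ is connected, some number is then both upper and lower.

**Root conditions.** If those of $A$ are unsatisfiable, $-K$ separates $A$ from $B$. Otherwise they are satisfiable exactly for $s$ in a bounded open interval $(a_0,a_1)$. The constant $-K$ shows that all $t\ge a_1$ are upper and all $t\le a_0$ are lower.

The root conditions of $B$ are satisfiable exactly on a half-line $(b_0,\infty)$. Every $t\le b_0$ is lower, as shown by the constant $t$.

If $A$ contains $c+p>s$ and $B$ contains $c'+p<s$, with $c\le c'$, then $c+p$ separates $A$ from $B$. Assume this does not occur.

If $A$ contains $c-p<s$ and $B$ contains $c'+p<s$, then every $t\le(c+c')/2$ is lower. Indeed, on $A\cap\{s<t\}$ we have $c'+p>c+c'-s>s$, so $c'+p$ separates.

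Let $t$ lie outside these finitely many closed half-lines. Then there are root valuations $\pi\le\pi'$ satisfying the root conditions of $A$ and $B$, respectively, at $s=t$. To see this, fix $p$. Its admissible values on each side form a non-empty relatively open interval in $[0,1]$. If we could not choose $\pi(p)\le\pi'(p)$, some lower bound $t-c$ or $c-t$ from $A$ would be at least some upper bound $t-c'$ from $B$. Both possibilities have been excluded.

**Existential conditions.** For each such condition $E$, let $J_E$ be the set of $s$ for which some $w\ge0$ and trees $u\le v$ satisfy both parts of (10), for the action of $E$, together with the inequality in $E$. This set is open. Fix $t\notin J_E$. We show that $t$ is upper in case (E1), and lower in cases (E2) and (E3).

*Cases (E1) and (E2).* Let $e^*=e$ in case (E1), and $e^*=2t-e$ in case (E2). Put
$$A'=\{(u,r)\mid\max(t,\ g(u),\ 2t-g'(u))<r<e^*(u)\},\qquad B'=\{(v,r)\mid\hat g(v)<r\}.$$
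A compatible pair would give $t\in J_E$, with $w=r-t$. By induction, some $\theta\in\mathcal P_{k-1}$ therefore separates $A'$ from $B'$. In particular, $\theta\le\hat g$. Replacing $\theta$ by $\max(\theta,\hat\gamma)$, we may assume that $\theta-\hat\gamma$ takes values in $[0,1]$. Let
$$\psi=\hat\gamma+\langle\varrho\rangle(\theta-\hat\gamma)\in\mathcal P_k.$$
By (5), (10) and $\hat\gamma<s$, we have $\psi(z)\le s$ on $B$.

Let $(y,s)\in A$, and let $(\varrho,w,u)$ witness $E$.

- In case (E1), suppose $s>t$, and put $r=s+w$. Then $t<r$ and $g(u)<r<e(u)$. Also $2t-g'(u)<2t-s+w<r$.
- In case (E2), suppose $s<t$, and put $r=2t-s+w$. Then $t<r$ and $g(u)<s+w<r$. Also $2t-g'(u)<r<2t-e(u)$.

In both cases $(u,r)\in A'$ and $r\ge s+w$. Hence $\psi(y)\ge\theta(u)-w\ge s$, as required.

*Case (E3).* Put
$$A'=\{(u,r)\mid r<\min(g'(u),\ 2t-g(u))\},\qquad B'=\{(v,r)\mid e(v)<r<\min(t,\ 2t-\hat g(v))\}.$$
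A compatible pair would give $t\in J_E$, with $w=t-r$. By the dual induction hypothesis, some $\theta\in\mathcal P_{k-1}$ separates $A'$ from $B'$. In particular, $\theta\ge\min(g',2t-g)$.

Let $\kappa=\min(\gamma',2t-\gamma)$. The function $\min(g',2t-g)$ takes values in $[\kappa-1,\kappa]$. Replacing $\theta$ by $\min(\theta,\kappa)$, we may assume the same of $\theta$. Let
$$\psi=\min\big(t,\ \kappa-1+[\varrho](\theta-\kappa+1)\big)\in\mathcal P_k.$$
By (5), this is the minimum of $t$, $\kappa$ and the numbers $\theta(u)+w$, over the $\varrho$-branches $(\varrho,w,u)$.

On $A\cap\{s<t\}$, all these numbers exceed $s$, by (10) and $\gamma<s<\gamma'$. Now let $(z,s)\in B$. If $s\ge t$, then $\psi(z)\le t\le s$. If $s<t$, a witness $(\varrho,w,v)$ of $E$ satisfies $(v,s-w)\in B'$, so $\psi(z)\le\theta(v)+w\le s$. Thus $t$ is lower.

**The cover.** Suppose $t$ lies outside all the half-lines above and belongs to every $J_E$. Take the root valuations $\pi\le\pi'$. For each $E$, take witnesses $w$ and $u\le v$ of $t\in J_E$. Attach $(\varrho,w,u)$ to the first root and $(\varrho,w,v)$ to the second, where $\varrho$ is the action of $E$.

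This produces trees $y\le z$ with $(y,t)\in A$ and $(z,t)\in B$, contrary to incompatibility. So the half-lines and the sets $\mathbb R\setminus J_E$ form the required closed cover. □

### Proof of Theorems 3.1 and 3.2

Proposition 2.2 gives (a) ⇒ (b) ⇒ (c) ⇒ (d) in all three settings.

Assume (d). Then $\Phi$ is invariant. By Lemmas 4.2 and 4.3, it agrees on trees of height at most $k$ with a signed formula $\varphi$ of rank at most $k$. Neither $\Phi$ nor $\varphi$ depends on deeper nodes, so they agree on all trees. In the case of fuzzy simulations, $\varphi$ can be chosen existential positive.

In the case of fuzzy directed simulations, the identity relation shows that $\varphi(y)\le\varphi(z)$ whenever $y\le z$. Apply Lemma 4.4 with $\alpha=\beta=\varphi$ and $\alpha'=-1$. It gives a member of $\mathcal P_k$ equal to $\varphi$ on trees. So $\varphi$ can be chosen positive, of rank at most $k$.

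Both $\Phi$ and $\varphi$ are invariant and $k$-Lipschitz. By Lemma 4.1, they agree on $\mathcal K$. □

### Proof of Theorem 3.3

Preservation and uniform continuity hold for positive formulas and pass to uniform limits.

Conversely, let $\Phi$ have both properties. Choose $m$ with $\omega_\Phi(1/m)+(n+1)/m\le\varepsilon/2$. By Theorem 2.1 and preservation, for all $\sigma,\tau\in T_{n,m}$ there is a positive formula $\varphi_{\sigma\tau}$ with
$$\varphi_{\sigma\tau}(\sigma)-\varphi_{\sigma\tau}(\tau)\ge\Phi(\sigma)-\Phi(\tau)-\varepsilon/2.$$
We may assume that it has depth at most $n$. Indeed, on trees of height at most $n$, diamond and box subformulas in the scope of $n$ modalities can be replaced by $0$ and $1$, respectively.

Let $\psi$ be the truncation to $[0,1]$ of
$$\max_\sigma\min_\tau\big(\varphi_{\sigma\tau}-\varphi_{\sigma\tau}(\sigma)+\Phi(\sigma)\big).$$
This is a positive formula of depth at most $n$, and $\Phi\le\psi\le\Phi+\varepsilon/2$ on $T_{n,m}$. Lemma 4.1 now gives $|\Phi-\psi|\le\omega_\Phi(1/n)+\varepsilon$ on $\mathcal K$. The last assertion follows from Proposition 2.2. □

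### Proof of Corollary 3.4

The conditions are necessary by Proposition 2.2. For sufficiency, let $N$ be a common denominator of the constants.

On a finite domain, iteration is a maximum over paths without repeated states, since deleting a cycle cannot lower a product. By induction, the formula is therefore a continuous selection of affine functions with integer coefficients and constants in $\frac1N\mathbb Z$.

The Lipschitz bound forces $\sum_i|n_i|\le k$ in each essential function. Such a function takes a value in $[0,1]$ somewhere on the cube, so its constant lies in $[-k,k+1]$. By (S1), the query is $k$-McNaughton with $C=\frac1N\mathbb Z\cap[-k,k+1]$, and Theorem 3.1 applies. □
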